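# Directed Two-Commodity Flow to High Accuracy in Õ(m√n + n^2.19) Exact Arithmetic Operations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Two randomized algorithms are given for maximum or minimum-cost flow of a fixed number of commodities, within an additive error $\varepsilon$. The network is directed or undirected, with $n$ vertices, $m$ edges and no parallel edges. Cost is counted in arithmetic operations on real numbers, and $\tilde O$ hides powers of logarithms of the size, the data and $1/\varepsilon$. The first algorithm needs $\tilde O(n^{2.5})$ operations, however dense the network. The second needs $\tilde O(m\sqrt n+n^{2.19})$. The best earlier bound is $\tilde O(\sqrt m\,n^{\omega-1/2})$, where $\omega$ is the exponent of matrix multiplication.

The second method also solves, within $\varepsilon$, any feasible linear program with bounded variables and $N$ nonzero coefficients in $\tilde O(N^{2.19})$ operations. The exponent 2.19 relies on exact arithmetic with very long numbers. No corresponding bound on bit operations is claimed.

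**KEY WORDS AND PHRASES:** arithmetic complexity, directed graph, interior point method, inverse maintenance, Krylov matrix, multicommodity flow, sparse linear programming

## 1. Introduction

Itai [14] found maximum two-commodity flow in an undirected network in $O(n^3)$ arithmetic operations. He also showed that the directed problem is polynomially equivalent to linear programming. Ding, Kyng, and Zhang [10] made that reduction run in nearly linear time, with polynomial loss of accuracy. On sparse networks, therefore, the directed problem cannot be solved faster without solving all polynomially bounded sparse linear programs faster.

A single commodity can now be handled in almost linear time [5]. For a fixed number of commodities, Chen, Graur, and Sidford [4] reach relative error $\varepsilon$ in time $m^{1+o(1)}/\varepsilon$. Our concern is high accuracy, where the cost may grow only as a power of $\log(1/\varepsilon)$.

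The earlier bounds in this regime are as follows. General linear programming gives about $m^\omega$ operations ([8]; see also [25]). Lee and Sidford [18] obtained $\tilde O(\sqrt m\,n^2)$. Van den Brand and Zhang [2] improved this to $\tilde O(\sqrt m\,n^{\omega-1/2})$, the best bound known to us. With $\omega\approx2.372$, it ranges from $n^{2.372}$ on sparse networks to $n^{2.872}$ on dense ones.

These bounds reflect two obstacles. The first is the number of iterations. A linear program with $d$ equations, and with bounds on the individual variables, can be solved in $\tilde O(\sqrt d)$ iterations [17]. For one commodity the capacities are such bounds, and $d\le n$. For two commodities every edge contributes an equation, and the count becomes $\sqrt m$.

Section 2 removes these equations. We take as variables the amounts of capacity which one commodity hands to another on each edge. Independent bounds on these amounts preserve the capacity constraints, and still allow a fixed fraction of the way to the optimum to be covered. This gives $\tilde O(\sqrt n)$ iterations and $\tilde O(n^{2.5})$ operations (Theorem 2.1).

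The second obstacle is the cost $n^\omega$ of inverting a matrix of order $n$. Section 3 avoids the inversion. We represent the inverse of a sparse matrix so that it can be built in $\tilde O(n^2)$ operations, applied to any vector in $\tilde O(n^{1.69})$, and corrected cheaply when the matrix changes. This gives $\tilde O(m\sqrt n+n^{2.19})$ exact arithmetic operations (Theorem 3.2). As long as $\omega>2.19$, this count improves on [2] by a polynomial factor at every density. Section 4 derives the bound $\tilde O(N^{2.19})$ for bounded sparse linear programs. We know of no earlier operation count below $N^\omega$ for that problem.

Several ingredients are borrowed:

- Repeated solution of a simpler residual problem is the iterative refinement of [1], which Chen and Ye [6] applied to a smoothed multicommodity problem. Pairwise transfers of weight occur in conditional gradient methods [12].
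- Low-rank correction of an inverse by fast matrix multiplication is due to Vaidya [23].
- The use of Krylov and Hankel matrices comes from [24, 11, 20], and the baby-step giant-step treatment of Krylov sequences from Kaltofen [15]. Related representations are used for dynamic graphs in [16] and for regression in [13].
- The sampling scheme of Section 3.3, including the use of noise, follows Lee and Sidford [18]. We prove the version that we need.

## 2. Eliminating the Joint Capacities

**2.1 DEFINITIONS.** A $k$-commodity network is a directed or undirected graph without parallel edges or self-loops, with a positive capacity $u_e$ on every edge. We assume that there are no isolated vertices. The commodities share each capacity. An undirected edge is regarded as two opposite arcs which share one capacity. All data are integers of absolute value at most $U$, and $0<\varepsilon<1$.

We consider two problems.

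(1) *Maximum flow.* Commodity $i$ has a source $s_i$ and a terminal $t_i$. An *$\varepsilon$-solution* is a feasible flow whose total value is at least the maximum minus $\varepsilon$.

(2) *Minimum-cost flow with requirements.* Each commodity has a cost on every arc and a prescribed net outflow at every vertex. The instance is assumed feasible. An *$\varepsilon$-solution* satisfies the capacities exactly, misses the requirements by at most $\varepsilon$ in total, and costs at most the minimum plus $\varepsilon$.

An *operation* is an exact addition, subtraction, multiplication, division, comparison or square root of real numbers, or a draw from a uniform or normal distribution. For networks, $\tilde O$ hides powers of $\log(kmU/\varepsilon)$.

Divide each capacity into $q$ *shares*: one for each commodity and permitted direction, and one for unused capacity. Thus $q=k+1$ or $q=2k+1$. The capacity constraints say that the vector of shares lies in

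$$X=\Big\{x\ge0:\ \sum_{j=1}^q x_{e,j}=u_e\ \text{ for every edge } e\Big\}.$$

Both problems ask to minimize $c\cdot x$ over $x\in X$ subject to $Bx=b$. The matrix $B$ has at most $kn$ rows, and at most two nonzero entries in each column. For maximum flow, the rows express conservation of commodity $i$ outside $\{s_i,t_i\}$, and $-c\cdot x$ is the sum of the net outflows at the sources.

On $X$ we have $|c\cdot x|\le C$, where $C=mU^2$. Put

$$M=(2C+1)/\varepsilon,\qquad f(x)=c\cdot x+M\|Bx-b\|_1 .$$

A *box problem* with $N$ variables and $d$ terms asks to minimize

$$g\cdot z+\|A^Tz-h\|_1\quad\text{over } z\in[0,1]^N,$$

where $A$ is a real $N\times d$ matrix with at most four nonzero entries in each row. To solve it within $\delta$ is to find a point of the cube whose value exceeds the minimum by at most $\delta$. If its data are bounded by $L\ge2$, then $\tilde O$ hides powers of $\log((N+d)L/\delta)$.

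**2.2 THE EXCHANGE ALGORITHM.** Let $x\in X$. For every edge $e$ and every ordered pair $l\ne j$ of shares, introduce a variable $z_{e,l,j}\in[0,1]$. It transfers the amount $z_{e,l,j}\,x_{e,l}/q$ from share $l$ to share $j$. The resulting vector is

$$x[z]_{e,j}=x_{e,j}+\frac1q\sum_{l\ne j}\big(z_{e,l,j}\,x_{e,l}-z_{e,j,l}\,x_{e,j}\big).$$

Each variable changes two shares, and hence at most four entries of $Bx$. Up to an additive constant, minimizing $f(x[z])$ is therefore a box problem with $q(q-1)m$ variables and at most $kn$ terms. Its data are bounded by a polynomial in $kmU/\varepsilon$.

EXCHANGE ALGORITHM

*Step 1.* Set $x_{e,j}=u_e/q$ for all $e,j$. Let $\Gamma=f(x)+C+1$.

*Step 2.* Solve the box problem $\min_z f(x[z])$ within $\varepsilon/(2q)$, and replace $x$ by $x[z]$.

*Step 3.* Stop if Step 2 has been performed $\lceil q\ln(2\Gamma/\varepsilon)\rceil$ times. Otherwise return to Step 2.

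**2.3 CORRECTNESS OF THE ALGORITHM.**

**LEMMA 2.1.** *Let $x\in X$. Then $x[z]\in X$ for every $z$ in the cube. Moreover, for every $x^*\in X$ some $z$ in the cube satisfies $x[z]=x+(x^*-x)/q$.*

PROOF. Transfers preserve the sum of the shares of an edge. Each share gives away at most the fraction $(q-1)/q$ of itself, so it remains nonnegative.

For the second claim take $z_{e,l,j}=x^*_{e,j}/u_e$. The sum defining $x[z]_{e,j}$ may be extended to $l=j$, since that term vanishes. It then equals

$$\frac1{u_e}\sum_{l}\big(x^*_{e,j}\,x_{e,l}-x^*_{e,l}\,x_{e,j}\big)=x^*_{e,j}-x_{e,j}.$$

Q.E.D.

**LEMMA 2.2.** *The algorithm performs Step 2 $\tilde O(k)$ times and ends with $x\in X$ such that $f(x)\le\min_X f+\varepsilon$.*

PROOF. Let $x^*$ minimize $f$ on $X$, and let $G_t$ be the value of $f(x)-f(x^*)$ after $t$ iterations. Since $f(x^*)\ge-C$, we have $G_0\le\Gamma$. Lemma 2.1 and the convexity of $f$ give

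$$G_{t+1}\le(1-1/q)\,G_t+\varepsilon/(2q).$$

Thus $G_t\le e^{-t/q}\Gamma+\varepsilon/2$. Finally, $\Gamma$ is bounded by a polynomial in $kmU/\varepsilon$. Q.E.D.

**LEMMA 2.3.** *The final $x$ is an $\varepsilon$-solution of problem (2). For problem (1), it yields a $2\varepsilon$-solution in $\tilde O(km)$ further operations.*

PROOF. Let OPT be the minimum of $c\cdot x$ subject to $x\in X$ and $Bx=b$. Then $\min_X f\le\mathrm{OPT}$, so $f(x)\le\mathrm{OPT}+\varepsilon$. It follows that $c\cdot x\le\mathrm{OPT}+\varepsilon$. It also follows that $M\|Bx-b\|_1\le2C+1$, that is, $\|Bx-b\|_1\le\varepsilon$.

For maximum flow, decompose each commodity into cycles and paths, the paths leading from vertices of positive net outflow to vertices of negative net outflow. Keep only the paths from $s_i$ to $t_i$. With dynamic trees, their sum is computed in $\tilde O(m)$ operations per commodity [21]. The result is a feasible flow. A discarded path from $s_i$ ends at a vertex where conservation fails, so all such paths together carry at most $\varepsilon$. Q.E.D.

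**2.4 SOLVING THE BOX PROBLEMS.** Let $A$ be an $N\times d$ matrix of rank $d$, with rows $a_i$. For a positive diagonal matrix $D=\mathrm{diag}(w)$, the *leverage* of row $i$ is

$$\sigma_i(D)=w_i\,a_i^T(A^TDA)^{-1}a_i .$$

The leverages sum to $d$. Write $\|y\|_H=(y^THy)^{1/2}$. We use the following published result.

**THEOREM A** (Lee and Sidford [17], in the form used in [18]). *Consider the program $\min\{g\cdot z: A^Tz=h,\ z\in[0,1]^N\}$. Suppose that $A$ has rank $d$ and $O(N)$ nonzero entries, that the data are bounded by $L$, and that a feasible point in $[\frac14,\frac34]^N$ is given. For $0<\delta<1$ there is a randomized algorithm with the following properties.*

(a) *It works in $\tilde O(\sqrt d)$ rounds. In round $t$ it forms a positive diagonal matrix $D_t$ and makes $\tilde O(1)$ queries about $H=A^TD_tA$. A query is a vector $r$. An answer $y$ is acceptable if*
$$\|y-H^{-1}r\|_H\le\eta\,\|H^{-1}r\|_H,$$
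*where $\log(1/\eta)=\tilde O(1)$. Apart from the answers, a round costs $\tilde O(N)$ operations.*

(b) *Given acceptable answers, the following hold with at least constant probability. The output $z\in[0,1]^N$ has $\|A^Tz-h\|_1\le\delta$ and cost at most the optimum plus $\delta$. The sequence $D_t$ is stable, meaning that the vectors $\Delta_t=\log D_t-\log D_{t-1}$ satisfy*
$$\|\Delta_t\|_\infty\le0.1,\qquad \sum_i\sigma_i(D_t)\,\Delta_{t,i}^2\le0.01 .$$

(c) *With the solver of [18] supplying the answers, the total cost is $\tilde O(\sqrt d\,(N+d^2))$.*

Lee and Sidford bound the residual in a weighted norm. For bounded data this implies the bound in (b), after $\delta$ is divided by a polynomial in $NL$.

A box problem is put into this form as follows. Let $Y=1+2\max_j\big(|h_j|+\sum_i|A_{ij}|\big)$. Add variables $y^+,y^-\in[0,1]^d$, and consider

$$\min\ g\cdot z+Y\sum_j(y_j^++y_j^-)\quad\text{subject to}\quad A^Tz-Yy^++Yy^-=h. \tag{1}$$

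The matrix of (1) has rank $d$, and its optimum is that of the box problem. A suitable starting point is $z=\frac12\mathbf 1$, $y^\pm=\frac12\mathbf 1\pm(A^Tz-h)/(2Y)$. An output as in (b) solves the box problem within $2\delta$. The objective of a box problem is easy to evaluate, so independent repetitions, of which we keep the best, make the probability of success high.

**THEOREM 2.1.** *With high probability, an $\varepsilon$-solution of either flow problem can be found in $\tilde O(k^{3.5}n^{2.5})$ operations.*

PROOF. By Lemmas 2.2 and 2.3, applied with $\varepsilon/2$, it suffices to solve $\tilde O(k)$ box problems with $N=O(k^2m)$ and $d\le kn$. Apply Theorem A(c) and $m\le n^2$. Q.E.D.

This theorem uses the Lee–Sidford algorithm unchanged. It does not depend on the long numbers of the next section.

## 3. An Improved Algorithm

We now answer the queries of Theorem A in $\tilde O(N+d^{1.69})$ operations per round, on average. Three known bounds on arithmetic cost are used.

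(F1) Two matrices of order $p$ can be multiplied in $O(p^{2.38})$ operations [9].

(F2) A matrix product whose three dimensions are $p,p^2,p^2$, in any order, takes $O(p^{4.1})$ operations [19].

(F3) A nonsingular Hankel system of order $d$ can be solved in $\tilde O(d)$ operations [3].

**3.1 A FIXED SPARSE MATRIX.**

**LEMMA 3.1.** *Let $S$ be a positive definite matrix of order $d$ with $\tilde O(d)$ nonzero entries. After a preparation of $\tilde O(d^2)$ operations, which succeeds with probability 1, the following can be done.*

(a) *For any vector $r$, compute $S^{-1}r$ in $\tilde O(d^{1.69})$ operations.*

(b) *For any vector $a$ with $O(1)$ nonzero entries, compute vectors $\phi(a),\psi(a)\in\mathbb R^d$ in $\tilde O(d)$ operations, such that $a^TS^{-1}a'=\phi(a)\cdot\psi(a')$ for all such $a,a'$.*

PROOF. Choose a diagonal matrix $\Theta$ with independent entries uniform in $[1,2]$, and let $W=\Theta S\Theta$.

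We claim that $W$ has distinct eigenvalues with probability 1. The discriminant of its characteristic polynomial is a polynomial in the entries of $\Theta$, so it suffices to find one diagonal matrix at which it is nonzero. The eigenvalues of $W$ are those of $S^{1/2}\Theta^2S^{1/2}$. By the minimax principle, the $i$th of them lies between $\lambda_{\min}(S)$ and $\lambda_{\max}(S)$ times the $i$th eigenvalue of $\Theta^2$. They are therefore distinct when the entries of $\Theta$ are sufficiently far apart.

Choose a standard normal vector $v$. With probability 1 it has a nonzero component along every eigenvector of $W$. By the Vandermonde determinant, the matrix

$$K=[\,v,\ Wv,\ \dots,\ W^{d-1}v\,]$$

is then nonsingular. The matrix $J=K^TWK$ is a nonsingular Hankel matrix, with entries $v^TW^{i+j+1}v$ for $0\le i,j<d$. We have

$$S^{-1}=\Theta KJ^{-1}K^T\Theta. \tag{2}$$

The preparation computes and stores $W^iv$ for $i<2d$, and the $2d-1$ numbers which determine $J$. This takes $\tilde O(d^2)$ operations.

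For (b), put $\phi(a)=K^T\Theta a$ and $\psi(a)=J^{-1}\phi(a)$. The first is a combination of $O(1)$ stored rows of $K$. The second is computed by (F3).

For (a), by (2) and (F3) it suffices to multiply quickly by $K^T$ and by $K$. Let $\ell=\lceil\sqrt d\,\rceil$, and let

$$G=[\,v,\ W^\ell v,\ \dots,\ W^{(\ell-1)\ell}v\,].$$

This $d\times\ell$ matrix is already stored.

Since $W$ is symmetric, entry $j\ell+i$ of $K^Tr$ is $(W^{j\ell}v)\cdot(W^ir)$. All entries of $K^Tr$ thus appear in the single product

$$G^T\,[\,r,\ Wr,\ \dots,\ W^{\ell-1}r\,].$$

To compute $Ky$, pad $y$ with zeros to length $\ell^2$ and form the $\ell\times\ell$ matrix $\hat Y$ with $\hat Y_{ji}=y_{j\ell+i}$. Let $g_0,\dots,g_{\ell-1}$ be the columns of $G\hat Y$. Then $Ky=\sum_iW^ig_i$, which we evaluate by Horner's rule.

In each case there are at most $\ell$ multiplications by $W$, costing $\tilde O(d^{1.5})$. The one matrix product splits into at most $\ell$ products of order $\ell$. By (F1) these cost $O(\ell^{3.38})=O(d^{1.69})$. Q.E.D.

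**3.2 A CHANGING SPARSE MATRIX.** Put $T=\lceil d^{0.32}\rceil$. A *change* adds to the matrix a term $\gamma aa^T$, where $\gamma\ne0$ and $a$ has $O(1)$ nonzero entries.

**LEMMA 3.2.** *Let $S$ be prepared as in Lemma 3.1. Suppose that at most $T^2$ changes follow, in groups of at most $T$, and that the matrix is positive definite after each group. Then each group can be processed in $\tilde O(d^{1.69})$ operations. Between groups, a system in the current matrix can be solved exactly within the same bound.*

PROOF. Write the current matrix as $S'=S+VEV^T$. The columns of $V$ are the vectors $a$, and $E$ is the diagonal matrix of the coefficients $\gamma$. Put

$$Q=E^{-1}+V^TS^{-1}V .$$

Since $\det S'=\det S\,\det E\,\det Q$, the matrix $Q$ is nonsingular. We store $Q^{-1}$, and the vectors $\phi(a),\psi(a)$ for every column $a$ of $V$. By Woodbury's identity,

$$S'^{-1}=S^{-1}-S^{-1}VQ^{-1}V^TS^{-1}.$$

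A system in $S'$ therefore needs two applications of Lemma 3.1(a) and $O(d+T^4)=O(d^{1.28})$ other operations.

A new group borders $Q$ with at most $T$ rows and columns. Its vectors $\phi,\psi$ cost $\tilde O(Td)$. By Lemma 3.1(b), the new entries of $V^TS^{-1}V$ form a product of a $T\times d$ matrix and a $d\times T^2$ matrix. Cut the inner dimension into pieces of length $T^2$. By (F2) the cost is

$$O\big((d/T^2)\,T^{4.1}\big)=O(d^{1.672}).$$

The old and new matrices $Q$ are both nonsingular, so the block inversion formula gives the new inverse from the old one. It needs one inversion of order at most $T$, and a constant number of products whose dimensions are at most $T,T^2,T^2$. These cost $O(T^{4.1})$. Q.E.D.

**3.3 SAMPLING THE ROWS.** From here on, $A$ is the matrix of program (1) and $N$ is its number of rows. Variables with zero rows are set according to the sign of their cost and removed. Let $R=\tilde O(\sqrt d)$ bound the number of rounds, and write $D_t=\mathrm{diag}(w_t)$ and $H_t=A^TD_tA$.

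The matrix $H_t$ may be dense, and all its weights may change in every round. We approximate it by a sparse matrix which changes little.

Suppose that in round $t$ we have estimates $\tilde\sigma_{t,i}$ within a factor $e^{\pm0.1}$ of $\sigma_i(D_t)$. For each row we store numbers $\bar w_i$ and $\bar\sigma_i$. To *refresh* the row is to set them to $w_{t,i}$ and $\tilde\sigma_{t,i}$.

Rounds $1,T+1,2T+1,\dots$ are *full*, and in them all rows are refreshed. In any other round, row $i$ is refreshed if

$$|\log(w_{t,i}/\bar w_i)|>0.1\quad\text{or}\quad|\log(\tilde\sigma_{t,i}/\bar\sigma_i)|>0.3 .$$

At the start, draw independent numbers $\theta_i$ uniformly from $[0,1]$. Let $\Lambda$ be a large constant multiple of $\log(2NR)$, and let $p_i=\min(1,\Lambda\bar\sigma_i)$. After the refreshes of round $t$, the *sample* is

$$S_t=\sum_{i:\ \theta_i\le p_i}\frac{\bar w_i}{p_i}\,a_ia_i^T .$$

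A refresh causes at most one change of the sample.

**LEMMA 3.3.** *Suppose that the sequence $D_t$ is stable, and that it and the estimates are independent of the $\theta_i$. Then:*

(a) *With high probability, every $S_t$ has $\tilde O(d)$ terms and satisfies $\frac13H\preceq S_t\preceq3H$ for both $H=H_t$ and $H=H_{t+1}$.*

(b) *The expected total number of changes outside the full rounds is $\tilde O(RT)$.*

PROOF. Condition on the sequence and the estimates. This fixes all refreshes and all the $p_i$.

(a) After the refreshes, $\bar w_i$ is within $e^{\pm0.1}$ of $w_{t,i}$, and $\bar\sigma_i$ is within $e^{\pm0.4}$ of $\sigma_i(D_t)$. Hence $\sum_i p_i=\tilde O(d)$, and each term with $p_i<1$ is at most $O(1/\Lambda)$ times $\mathbb E S_t$ in the semidefinite order. The Chernoff bound controls the number of terms. The matrix Chernoff bound, as in leverage sampling [22], puts $S_t$ within $e^{\pm0.1}$ of $\mathbb E S_t=A^T\mathrm{diag}(\bar w)A$. This expectation is within $e^{\pm0.1}$ of $H_t$ and within $e^{\pm0.2}$ of $H_{t+1}$. Take a union bound over the rounds.

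(b) We first show that the leverages move slowly. Let

$$\Delta'_{t,i}=\log\sigma_i(D_t)-\log\sigma_i(D_{t-1}).$$

Consider $D(s)=D_{t-1}\exp(s\Delta_t)$ for $0\le s\le1$. Its leverages $\sigma_i$ are within $e^{\pm0.2}$ of $\sigma_i(D_t)$. In particular $|\Delta'_{t,i}|\le0.2$.

Let $P$ be the orthogonal projection onto the column space of $D(s)^{1/2}A$. Then $\sum_jP_{ij}^2=P_{ii}=\sigma_i$, and differentiation gives

$$\frac{d}{ds}\log\sigma_i=\Delta_{t,i}-\frac1{\sigma_i}\sum_jP_{ij}^2\,\Delta_{t,j}.$$

By the Cauchy–Schwarz inequality,

$$\sum_i\sigma_i\Big(\frac1{\sigma_i}\sum_jP_{ij}^2\Delta_{t,j}\Big)^2\le\sum_{i,j}P_{ij}^2\Delta_{t,j}^2=\sum_j\sigma_j\Delta_{t,j}^2 .$$

Integrating over $s$ and using stability, we obtain

$$\sum_i\sigma_i(D_t)\big(\Delta_{t,i}^2+\Delta_{t,i}'^{\,2}\big)=O(1). \tag{3}$$

Now let row $i$ be refreshed in a round $t$ which is not full. Let $t'$ be the round of its previous refresh, and $\bar\sigma_i$ the value stored then. We have $t-t'\le T$. By the refresh rule and the accuracy of the estimates, either the $\Delta_{\tau,i}$ or the $\Delta'_{\tau,i}$, summed over $t'<\tau\le t$, exceed $0.1$ in absolute value. Throughout this interval, $\sigma_i(D_\tau)$ is within $e^{\pm0.6}$ of $\bar\sigma_i$. Another use of Cauchy–Schwarz gives

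$$\bar\sigma_i\le O(T)\sum_{t'<\tau\le t}\sigma_i(D_\tau)\big(\Delta_{\tau,i}^2+\Delta_{\tau,i}'^{\,2}\big).$$

The refresh changes the sample only if $\theta_i$ is at most the old or the new $p_i$. This has probability $O(\Lambda\bar\sigma_i)$. The intervals belonging to one row are disjoint. Summing over all refreshes and using (3) bounds the expected number of changes by $O(\Lambda TR)$. Q.E.D.

**3.4 ANSWERING THE QUERIES.** Lemma 3.3 needs independence. The weights depend on our answers, however, and the answers are computed from the sample. A little noise hides the sample.

Let $H=A^TDA$, and let $S$ satisfy $\frac13H\preceq S\preceq3H$. Put

$$Z=\frac13\sum_{i=0}^{j-1}\Big(I-\frac13S^{-1}H\Big)^iS^{-1}.$$

The matrix $Z$ is symmetric. The eigenvalues of $\frac13S^{-1}H$ lie in $[\frac19,1]$, so those of $F=H^{1/2}ZH^{1/2}$ lie in $[1-\beta,1]$, where $\beta=(8/9)^j$. Applying $Z$ takes $O(j)$ systems in $S$ and $O(jN)$ other operations.

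Fix a small number $\nu>0$. Our answer to a query $r$ is

$$y=Z\Big(r+\nu\sqrt{r^TZr}\ A^TD^{1/2}\xi\Big), \tag{4}$$

where $\xi\in\mathbb R^N$ is a fresh standard normal vector. The *ideal answer* is (4) with $H^{-1}$ in place of $Z$. Its distribution does not depend on $S$.

**LEMMA 3.4.** *The ideal answer is unacceptable with probability at most $d\nu^2/\eta^2$. For $\beta\le\frac12$, the total variation distance between the actual and ideal answers is $O(\beta/\nu+\beta\sqrt d)$.*

PROOF. If $r=0$, both answers are zero. Otherwise let $\rho=\|H^{-1}r\|_H$, and let $\hat r=H^{-1/2}r/\rho$, a unit vector. Apply the invertible map $y\mapsto H^{1/2}y/\rho$.

The ideal answer becomes normal with mean $\hat r$ and covariance $\nu^2I$. It is acceptable when its distance from $\hat r$ is at most $\eta$. Markov's inequality gives the first claim.

The actual answer becomes normal with mean $F\hat r$ and covariance $\nu^2(\hat r^TF\hat r)F^2$. The two means differ by at most $\beta$. The eigenvalues of this covariance lie in $[(1-\beta)^3\nu^2,\nu^2]$. The relative entropy of the two distributions is thus $O(\beta^2/\nu^2+d\beta^2)$, and Pinsker's inequality gives the second claim. Q.E.D.

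The same answers supply the leverage estimates. We may assume $\eta\le1/(10^4N)$. Query $r=A^TD^{1/2}\zeta$, where $\zeta$ is standard normal. Then $\sqrt{w_i}\,a_i^TH^{-1}r$ is normal with mean zero and variance $\sigma_i(D)$. Since $\|H^{-1}r\|_H\le\|\zeta\|_2$, an acceptable answer $y$ changes this quantity by at most $\eta\|\zeta\|_2\sqrt{\sigma_i(D)}$. Hence, with high probability, the average of $w_i(a_i^Ty)^2$ over $O(\log(2NR))$ such queries is within $e^{\pm0.1}$ of $\sigma_i(D)$ for all $i$.

The first round needs an initial sample $S_0$ with $\tilde O(d)$ terms and $\frac13H_1\preceq S_0\preceq3H_1$. The repeated halving algorithm of [7] finds one with high probability. It uses $\tilde O(N)$ operations and $\tilde O(1)$ linear systems, each built from $\tilde O(d)$ reweighted rows of $A$. Conjugate gradients solve each such system exactly in $\tilde O(d^2)$ operations. We prepare $S_0$ by Lemma 3.1.

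A SINGLE ROUND $t$

*Step 1.* Receive $D_t$. Estimate its leverages, using (4) with $S=S_{t-1}$.

*Step 2.* Refresh the rows as in Section 3.3, obtaining $S_t$.

*Step 3.* If the round is full, or if the number of changes since the last preparation now exceeds $T^2$, prepare $S_t$ anew by Lemma 3.1. Otherwise list the changes of this round, those with positive coefficient first, and process them in groups of at most $T$ by Lemma 3.2.

*Step 4.* Answer the queries of Theorem A, using (4) with $S=S_t$.

Because of the order in Step 3, every intermediate matrix dominates $S_{t-1}$ or $S_t$. It is thus positive definite, as Lemma 3.2 requires.

**THEOREM 3.1.** *With high probability, a box problem with $N$ variables and $d$ terms can be solved within $\delta$ in $\tilde O(N\sqrt d+d^{2.19})$ exact arithmetic operations.*

PROOF. Apply Theorem A to program (1). The $2d$ added variables do not affect the bound. Including the leverage estimates, there are $\tilde O(R)$ queries. Choose $\nu$, and then $\beta$, so that the two bounds of Lemma 3.4, summed over all queries, are below a small constant. Then $\log(1/\beta)=\tilde O(1)$, so $j=\tilde O(1)$.

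Consider first the *ideal run*. It uses ideal answers everywhere and forms the samples $S_t$ without using them. Its weights and estimates are independent of the $\theta_i$. With at least constant probability, all answers are acceptable, all estimates are accurate, and the conclusions of Theorem A(b) hold. This event is also independent of the $\theta_i$. Conditional on it, Lemma 3.3 and Markov's inequality show that, with probability at least $0.9$, all samples satisfy Lemma 3.3(a) and there are $\tilde O(RT)$ changes outside the full rounds.

Couple the actual run to the ideal run, giving both the same $\theta_i$ and the same random choices apart from the noise in (4). As long as the runs agree and the sample in use is within a factor 3 of the current matrix, Lemma 3.4 applies to the next answer. The total probability that they separate while this is so is below a small constant. Hence, with at least constant probability, the actual run coincides with a successful ideal run.

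We count the operations of such a run.

(i) There are $\tilde O(R)$ applications of $Z$. By Lemma 3.2 they cost $\tilde O(R(N+d^{1.69}))$. This also covers the refreshes and the work of Theorem A(a).

(ii) There are $O(1+R/T)$ full rounds. Every other preparation is charged to more than $T^2$ changes, so there are $\tilde O(R/T)$ of those. Together with the construction of $S_0$, the preparations cost $\tilde O((1+R/T)d^2)=\tilde O(d^2+Rd^{1.68})$.

(iii) There are at most $R+\tilde O(RT)/T=\tilde O(R)$ groups of changes. They cost $\tilde O(Rd^{1.69})$.

Since $R=\tilde O(\sqrt d)$, the total is $\tilde O(N\sqrt d+d^{2.19})$. Abandon any run which exceeds this budget or attempts an undefined operation. Repeat logarithmically many times and keep the best point of the cube found. Q.E.D.

**THEOREM 3.2.** *With high probability, an $\varepsilon$-solution of either $k$-commodity flow problem, directed or undirected, can be found in*

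$$\tilde O\big(k^{3.5}\,(m\sqrt n+n^{2.19})\big)$$

*exact arithmetic operations.*

PROOF. As in Theorem 2.1, there are $\tilde O(k)$ box problems with $N=O(k^2m)$ and $d\le kn$. By Theorem 3.1, each costs $\tilde O(k^{2.5}m\sqrt n+(kn)^{2.19})$. Q.E.D.

## 4. Sparse Linear Programming

In view of [14] and [10], a faster algorithm for directed two-commodity flow must carry over to linear programming. Theorem 3.1 gives the consequence directly.

**THEOREM 4.1.** *Consider a feasible linear program*

$$\min\{c\cdot x:\ Bx=b,\ 0\le x\le U\mathbf 1\}$$

*whose data have absolute value at most $U$, where $U\ge1$. Suppose that it has at most $N$ variables, $N$ equations and $N$ nonzero entries in $B$. With high probability, $\tilde O(N^{2.19})$ exact arithmetic operations suffice to find $x$ with*

$$0\le x\le U\mathbf 1,\qquad\|Bx-b\|_1\le\varepsilon,\qquad c\cdot x\le\mathrm{OPT}+\varepsilon .$$

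*Here $\tilde O$ hides powers of $\log(NU/\varepsilon)$.*

PROOF. Give each variable a separate copy for each equation in which it occurs, keeping one copy if it occurs in none. Add equations stating that consecutive copies are equal, and put the cost on the first copy. The new program has the same optimum, with $O(N)$ variables and equations. Each variable occurs in at most three equations.

Let $\rho$ denote the sum of the absolute residuals of the new equations. Put $\varepsilon'=\varepsilon/(1+NU)$ and $M'=(2NU^2+1)/\varepsilon'$. After the variables are divided by $U$, minimizing the cost plus $M'\rho$ is a box problem. Solve it within $\varepsilon$ by Theorem 3.1.

As in Lemma 2.3, the cost is at most $\mathrm{OPT}+\varepsilon$ and $\rho\le\varepsilon'$. Let $x$ consist of the first copies. Every copy differs from the first by at most $\rho$. Hence $\|Bx-b\|_1\le(1+NU)\rho\le\varepsilon$. Q.E.D.

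*Note.* Inequality constraints are covered by adding bounded slack variables.

## 5. Conclusions

Table I compares the operation counts for a fixed number of commodities. All entries refer to high-accuracy solutions, and logarithmic factors are omitted.

**TABLE I. SUMMARY OF RESULTS**

| Number of edges | Earlier bound [2] | Theorem 2.1 | Theorem 3.2 (exact arithmetic) |
|---|---|---|---|
| $n$ | $n^{\omega}$ | $n^{2.5}$ | $n^{2.19}$ |
| $n^{1.5}$ | $n^{\omega+1/4}$ | $n^{2.5}$ | $n^{2.19}$ |
| $n^2$ | $n^{\omega+1/2}$ | $n^{2.5}$ | $n^{2.5}$ |

Ding, Kyng, and Zhang [10] asked whether a dense linear program can be converted into a two-commodity network with about one vertex per constraint and one edge per variable. Suppose that this could be done in nearly linear time, with polynomial loss of accuracy. Theorem 3.2 would then solve dense linear systems of order $n$, with polynomially bounded data and solutions, to high accuracy in $\tilde O(n^{2.19})$ arithmetic operations. No such algorithm is known to us.

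Two questions remain open here. The first is whether the term $m\sqrt n$, which comes from visiting every edge in every round, can be reduced to about $m$. The second is whether the gain of Section 3 survives in finite precision. The vectors $W^iv$ of Lemma 3.1 require a number of digits that grows linearly with $i$, so our proof gives no improved bound on bit operations. For a single sparse linear system, Peng and Vempala [20] overcame a similar difficulty.
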